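# Quantum annealing beats monotone simulated annealing at fixed runtime in mixed spherical spin glasses at large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent numerical study of mixed spherical spin glasses found that quantum and simulated annealing end at nearly the same energy, and suggested that the quantum dynamics is less hindered by the narrow wells of high-order interactions. We ask what happens when the order $p$ of one interaction becomes large, and answer rigorously within the closed dynamical equations of the thermodynamic limit. Under a fixed schedule, quantum annealing becomes blind to the $p$-spin term. Lowering the transverse field to order $1/p$ then collects the threshold energy of that term, without losing what was gained before. In the $3+p$ model at large $p$, a monotone quantum schedule therefore comes within any fixed distance of the algorithmic threshold, in a time independent of $p$. Langevin simulated annealing stays a fixed distance above it, for every monotone schedule of duration at most $p/\ln^5p$. With many widely separated orders, the ratio of the two energies can be made arbitrarily large.

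---

*Introduction*—Mixed spherical spin glasses have no single energy at which all dynamics stops: different cooling protocols end at different depths [2]. Baldwin [1] recently added quantum annealing (QA) to this picture by integrating the large-$N$ equations of the $3+p$ models for $p\le14$. A linear quantum anneal reached about the same energy as the best simulated annealing (SA) protocol tested, and for larger $p$ it converged faster. He speculated that the $p$-spin term covers the landscape with narrow spikes, which obstruct SA more than QA.

Here we ask whether the spikes can change *how low* the two annealers get in $O(1)$ time. They can. QA can optimize the broad landscape and the spikes one after the other, so that their energies add. Under monotone SA, the spikes stop the motion while the broad landscape is still warm.

On the classical side, purpose-built algorithms reach the algorithmic threshold [3,4], which is optimal among Lipschitz algorithms for even mixtures [5]. Low-temperature Langevin dynamics approaches it in pure models [6]. An asymptotic ansatz predicts that gradient flow misses it in the $3+p$ models [7]. We know of no corresponding theorem for QA in these models.

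Established advantages of QA over SA mostly concern designed cost functions and rest on spectral gaps [8–10]. The idea that quantum fluctuations favor wide minima is older than this work [11], as is the insensitivity of a quantum paramagnet to a random-energy landscape [12]. For the Sherrington–Kirkpatrick model, Ref. [13] argues that the quantum approximate optimization algorithm has no advantage. Our separation concerns the energy density of a standard spin glass, and it uses no adiabatic theorem.

*Models*—The energy $H_0$ is a centered Gaussian function on the sphere $|\sigma|^2=N$, with covariance $\frac N2f[\sigma\cdot\sigma'/N]$. Here $f[Q]=\sum_{k\ge2}a_kQ^k$ is a polynomial with $a_k\ge0$. We study

$$f[Q]=f_B[Q]+aQ^p,\tag{1}$$

where the broad part $f_B$ and the amplitude $a>0$ stay fixed as $p$ grows.

A *schedule* is a nondecreasing, piecewise $C^1$ function $s:[0,\tau]\to[0,1]$, with jumps allowed. This covers every protocol in Ref. [1]. Put $m=1-s$ and $\lambda=m/s$. QA starts from the wavefunction $\prod_je^{-x_j^2/4}$ and evolves under

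$$H(t)=sH_0(\hat X)+\frac m2\sum_j\hat P_j^2+\frac z2\sum_j\hat X_j^2 .\tag{2}$$

SA starts from a uniformly random point and follows $d\sigma=-(s\nabla H_0+z\sigma)\,dt+\sqrt{2m}\,dB$. Thus $\lambda$ is the transverse field in one case and the temperature in the other.

At $N=\infty$, the correlation $C$ and response $R$ obey, for $t>t'$ [1,14,15],

$$\begin{aligned}(\mathcal D_t+z)R(t,t')&=\int_{t'}^t\Sigma(t,u)R(u,t')\,du,\\(\mathcal D_t+z)C(t,t')&=\int_0^t\Sigma(t,u)C(u,t')\,du+\int_0^{t'}D(t,u)R(t',u)\,du,\end{aligned}\tag{3}$$

with $z(t)$ fixed by $C(t,t)=1$. The kernels and the energy density $\epsilon$ are as follows, where $Q=C-\frac i2R$ and all arguments are $(t,u)$.

| | SA | QA |
|---|---|---|
| $\mathcal D_t$ | $\partial_t$ | $\partial_tm^{-1}\partial_t$ |
| $\Sigma/s(t)s(u)$ | $\frac12f''[C]R$ | $-\operatorname{Im}f'[Q]$ |
| $D/s(t)s(u)$ | $\frac12f'[C]$ | $\frac12\operatorname{Re}f'[Q]$ |
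| equal times | $R=1$ | $R=0,\ \partial_tR=m$ |
| $\epsilon(t)$ | $-\frac12\int_0^ts(u)f'[C]R\,du$ | $\int_0^ts(u)\operatorname{Im}f[Q]\,du$ |

All our theorems are statements about these equations. We take their quantum version as the model, and do not rederive it from the finite-$N$ dynamics.

It is often convenient to use $\int s\,dt$ as the time variable. In this *potential clock*, $s$ is replaced by $1$ and $m$ by $\lambda$.

*Threshold energies*—The algorithmic threshold is $-A(f)$, where

$$A(f)=\int_0^1\sqrt{f''[q]/2}\,dq.\tag{4}$$

For the pure model $Q^p$ this is $A_p=\sqrt{2(p-1)/p}$, and $-A_p$ is also the conventional threshold $\epsilon_{\rm th}$, at which typical stationary points become minima. Splitting the integral at $q=1-p^{-1/2}$ shows that

$$A(f_B+aQ^p)\to A(f_B)+\sqrt{2a}.\tag{5}$$

For $Q^3+Q^p$, the algorithmic threshold thus tends to $-2/\sqrt3-\sqrt2\approx-2.57$. The conventional threshold, Eq. (14) of Ref. [1], tends only to $-3/\sqrt2\approx-2.12$.

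*Results*—All proofs are in the Supplement. We begin with a schedule that does not depend on $p$, such as the linear one.

**Theorem 1.** *Fix $f_B$, $a$, and a schedule with $s(t)<1$ for $t<\tau$. As $p\to\infty$, the QA energy $\epsilon(t)$ of the model $f_B+aQ^p$ converges to the QA energy of the model $f_B$, for every $t\le\tau$.*

The spikes exert a force of order $\sqrt p$, far larger than any other, so they are not a small perturbation. Heuristically, a spike has angular width $p^{-1/2}$, and resolving it costs kinetic energy of order $\lambda p$. In the proof, the canonical commutator makes the phase of $Q$ rotate at rate $m/2$. The kernel $Q^p$ then oscillates at a frequency of order $p$, and the force averages out.

The spikes should reappear when $\lambda\sim1/p$. We therefore define the *$(p,a)$-ramp*, in the potential clock, by

$$\lambda(t)=\frac{\gamma\sqrt a}{p\,(1+\sqrt a\,t)^2},\qquad 0\le t\le T/\sqrt a.\tag{6}$$

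Its physical duration is at most $T/\sqrt a+\gamma$. The growing mass acts as friction, as in the Caldirola–Kanai oscillator and in quantum Hamiltonian descent [16].

**Theorem 2.** *For every $\delta>0$ there are $\gamma,T>0$, depending only on $\delta$, with the following properties.*

*(i) In the pure model $aQ^p$ with any $p\ge2$, QA along the $(p,a)$-ramp ends at $\epsilon\le-\sqrt a\,(A_p-\delta)$.*

*(ii) Suppose that a schedule with $s(\tau)<1$ gives QA energy $\epsilon_B$ in the model $f_B$. For all large $p$, appending the $(p,a)$-ramp gives a monotone schedule. In the model $f_B+aQ^p$, this schedule ends at $\epsilon\le\epsilon_B-\sqrt a\,(\sqrt2-\delta)$.*

Temperature does not separate the scales in this way.

**Theorem 3.** *Let $f=f_B+Q^p$ with $f_B\ne0$. There is $c=c(f_B)>0$ such that, for all large $p$, SA along any monotone schedule with $\tau\le p/\ln^5p$ satisfies*

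$$-\epsilon(\tau)\le\sqrt2+\min\{A(f_B)-c,\ 10f[1]+1\}.\tag{7}$$

The proof divides the anneal at temperature $1/10$. Above it, the state has too much entropy to optimize the broad part. Below it, the spikes cage the state, and bounded total dissipation does not suffice to carry it anywhere new.

**Corollary.** *Compare QA with SA along monotone schedules of duration at most $p/\ln^5p$.*

*(a) Let $f=Q^3+Q^p$. For every $\delta>0$ and all large $p$, a monotone QA schedule reaches $\epsilon\le-A(f)+\delta$, in a time bounded in terms of $\delta$ alone. SA ends at $\epsilon\ge-A(f)+c_0$, for an absolute constant $c_0>0$.*

*(b) For every $n$ there is an $f_B$ with $f_B[1]=1$ such that the following holds for $f_B+Q^p$ and all large $p$. A monotone QA schedule reaches $\epsilon\le-\sqrt{2n}$, in a time bounded independently of $p$. SA ends at $\epsilon\ge-23$.*

For (a), run the $(3,1)$-ramp and then the $(p,1)$-ramp, and use Eqs. (5) and (7). For (b), take $f_B=n^{-1}\sum_{j\le n}Q^{p_j}$, with $p_1$ large and each later $p_j$ large enough for Theorem 2(ii). Each of the first $n$ ramps then gains nearly $\sqrt{2/n}$, and the last gains nearly $\sqrt2$.

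*Conclusion*—When the interaction orders are widely separated, a single decreasing transverse field can anneal them one at a time. A decreasing temperature cannot do so on the timescales considered. This establishes a strong form of the mechanism proposed in Ref. [1], and the decoupling behind it comes directly from the commutator. The advantage is over SA only, since the classical algorithms of Refs. [3,4] also reach $-A(f)$.

Our constants are poor. The ramp time is exponential in a power of $1/\delta$, the constant $c$ is tiny, and we prove nothing about $p=14$. We also leave open whether reheating, or much longer runs, would let SA close the gap.

---

# Supplemental material

We first realize Eq. (3) as the motion of a unit vector in a Hilbert space, and then prove the three theorems. We write $E=-\epsilon$. A subscript $k$, $B$, or $p$ selects the contribution of the corresponding terms of $f$. Rescaling energy and time lets us set $a=1$.

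## S1. Vector form of the quantum equations

Let $\mathcal H_0=\mathbb Re_0\oplus L^2(0,\infty)$. Let $\mathcal H$ have as orthonormal basis the finite ordered rooted trees whose leaves are labeled by basis vectors of $\mathcal H_0$. Such tree bases are familiar from message passing [17].

Joining $k-1$ trees at a new root defines an isometry $U_k:\mathcal H^{\otimes(k-1)}\to\mathcal H$. The ranges of the $U_k$ are orthogonal to each other and to $\mathcal H_0$. Set

$$\eta(y)=\sum_k\sqrt{ka_k/2}\;U_ky^{\otimes(k-1)},\qquad\langle\eta(y),\eta(y')\rangle=\tfrac12f'[\langle y,y'\rangle].\tag{S1}$$

For QA we complexify $\mathcal H$, with the inner product antilinear on the left. Put $Q(t,u)=\langle x(t),x(u)\rangle$ and consider

$$\begin{gathered}\dot x=m\pi,\qquad\dot\pi=-zx+sF,\qquad x(0)=e_0,\quad\pi(0)=\tfrac i2e_0,\\F(t)=\eta(x(t))-\int_0^ts(u)\operatorname{Im}f'[Q(t,u)]\,x(u)\,du,\qquad z=m\|\pi\|^2+s\operatorname{Re}\langle x,F\rangle.\end{gathered}\tag{S2}$$

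**Lemma 1.** *Equation (S2) has a unique solution on $[0,\tau]$. For $t\ge t'$, $Q(t,t')=C-\frac i2R$, where $(C,R)$ solves the quantum Eq. (3). Moreover,*

$$\|x\|=1,\quad\langle x,\pi\rangle=\tfrac i2,\quad\langle x,F_k\rangle=kE_k,\quad\dot E=\operatorname{Re}\langle\dot x,F\rangle,\quad\dot\pi=sF^\perp-m\|\pi\|^2x,\tag{S3}$$

*where $\perp$ removes the component along the complex line through $x(t)$.*

*Proof.* Picard iteration gives a local solution. The pair $\|x\|^2-1$, $\operatorname{Re}\langle x,\pi\rangle$ solves a homogeneous linear system with zero initial data, so both vanish. Hence $F$ is bounded and $\|\pi\|$ grows at rate at most $\|F\|$, which makes the solution global.

Extend $\Sigma=-s(t)s(u)\operatorname{Im}f'[Q]$ to all pairs of times. It is antisymmetric. Let $G$ be the retarded Green function of $\mathcal L=\partial_tm^{-1}\partial_t+z-\int_0^t\Sigma$. Since $\mathcal Lx=s\eta(x)$,

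$$x(t)=\chi(t)e_0+\int_0^tG(t,u)s(u)\eta(x(u))\,du,\qquad\chi(t)=\Big[\tfrac i2G(t,u)-m(u)^{-1}\partial_uG(t,u)\Big]_{u=0}.\tag{S4}$$

Fix $t'$. By (S1) and (S4), the function $\rho(t)=-2\operatorname{Im}Q(t,t')$ satisfies

$$\mathcal L\rho=\int_0^{t'}\Sigma(t,u)G(t',u)\,du,\qquad\rho(0)=-G(t',0),\qquad m^{-1}\dot\rho(0)=\operatorname{Re}\chi(t').$$

The function $G(t,t')-G(t',t)$ solves the same problem. For $t>t'$ this is immediate. For $t<t'$ it follows from the antisymmetry of $\Sigma$ and the adjoint equation

$$(\partial_tm^{-1}\partial_t+z)G(t',t)=\int_t^{t'}G(t',u)\Sigma(u,t)\,du .$$

The two pieces and their momenta match at $t=t'$. Thus $R=G$.

The real part of $\langle\mathcal Lx(t),x(t')\rangle$ gives the equation for $C$. Equation (3) has no other solution: with the kinetic energy (initially $1/8$) as an extra unknown, it is a Volterra system with polynomial nonlinearities.

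The equal-time condition on $R$ gives $\operatorname{Im}\langle x,\pi\rangle=\frac12$. By (S4), $\langle x,\eta_k\rangle=-\int s\operatorname{Im}Q\,\overline{f_k'[Q]}$, so $\langle x,F_k\rangle=-\int s\operatorname{Im}(Qf_k'[Q])=kE_k$. This is real, which gives the formula for $\dot\pi$. Finally, differentiating $E=-\int s\operatorname{Im}f[Q]$ and using (S4) gives $\dot E$. ∎

## S2. Decoupling of the spikes

Here we prove Theorem 1. Suppose first that $m\ge m_0>0$ throughout.

Let $(x^0,\pi^0)$ solve (S2) for $f_B$ alone. Let $t_*$ be the first time at which $\|\pi\|$ reaches $1+\max\|\pi^0\|$, or $\tau$ if there is none. We work on $[0,t_*]$, and $\lesssim$ hides constants depending only on $f_B$ and the schedule. Define

$$w(t)=\int_0^tsF_p^\perp\,du,\qquad\omega(t)=\max_{u\le t}\|w(u)\|.$$

By (S3), $\pi-w$ is Lipschitz uniformly in $p$, and $(x,\pi-w)$ solves the equations for $f_B$ up to errors $O(\omega)$. We will show that $\omega(t_*)\to0$. Gronwall's inequality then gives $t_*=\tau$ for large $p$, and $(x,\pi)\to(x^0,\pi^0)$ uniformly.

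**Oscillation.** By (S3), $\dot x=\frac{im}2x+v$, with $v\perp x$ and $\|v\|\lesssim1$. Since $s/m$ is bounded and monotone, integration by parts gives

$$\dot Y=\tfrac{inm}2Y+Z\quad\Longrightarrow\quad\Big\|\int_0^tsY\Big\|\lesssim\frac1{|n|}\Big(\max\|Y\|+\Big\|\int_0^t\frac smZ\Big\|\Big).\tag{S5}$$

Let $y$ be a unit vector, $q(u)=\langle y,x(u)\rangle$, and $d=\sqrt{1-|q|^2}$. For $p\ge12$,

$$|\langle y,v\rangle|\le d\|v\|,\qquad d|q|^{p-1}\lesssim p^{-1/2},\qquad pd^2|q|^{p-3}\lesssim|q|^{p/2}.$$

We apply (S5) three times.

1. Take $Y=q^p$ and $n=p$. Then $|Z|\lesssim\sqrt p$, so uniformly in $y$,
$$\Big|\int_0^ts\,\langle y,x(u)\rangle^p\,du\Big|\lesssim p^{-1/2}.\tag{S6}$$

2. The memory term of $F_p^\perp(t)$ is $-p\int s\operatorname{Im}(q^{p-1})\,x^\perp du$, with $y=x(t)$ and $x^\perp=x(u)-qy$. Take $Y=q^{p-1}x^\perp$ with $n=p$, and then $Y=\bar q^{\,p-1}x^\perp$ with $n=2-p$. Since $\|x^\perp\|=d$, both have $\|Y\|\lesssim p^{-1/2}$ and $\|Z\|\lesssim\|v\||q|^{p/2}$. The memory term is therefore $\lesssim p^{-1/2}+\int_0^t\|v(u)\||Q(t,u)|^{p/2}du$.

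3. Take $Y=x^{\otimes n}$ with $n=p-1$. With primes marking a second time,
$$\langle Z,Z'\rangle=n\langle v,v'\rangle Q^{n-1}+n(n-1)\langle v,x'\rangle\langle x,v'\rangle Q^{n-2},$$
whose modulus is $\lesssim p\|v\|\|v'\||Q|^{p/2}$. This bounds $\int s\eta_p=\sqrt{p/2}\,U_p\int sY$. Since $\dot x$ is bounded, one more integration by parts gives the same bound for $\int s\eta_p^\perp$.

Together, the last two estimates give

$$\omega(t)\lesssim p^{-1/2}+\iint_{[0,t]^2}\|v\||Q|^{p/2}+\Big(\iint_{[0,t]^2}\|v\|\|v'\||Q|^{p/2}\Big)^{1/2}.\tag{S7}$$

**Removing the fast times.** Fix $\kappa>0$, and call $u$ *fast* if $\|v(u)\|\ge2\omega(u)+2\kappa$. The quantity $d(u,u')=\sqrt{1-|Q(u,u')|^2}$ is the norm of the difference of two rank-one projectors, so it obeys the triangle inequality.

There is $h_\kappa>0$, independent of $p$, such that $\|\pi(u')-\pi(u)\|\le2\omega(u)+\kappa$ for $u-h_\kappa\le u'\le u$. At a fast time, the part of $\pi(u)$ orthogonal to $x(u)$ is $v/m$, of norm at least $2\omega(u)+2\kappa$. Projecting $x(u)-x(u-h)=\int m\pi$ orthogonally to $x(u)$ gives

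$$d(u,u-h)\ge m_0\kappa h\qquad\text{for }0\le h\le\min(u,h_\kappa).$$

Now fix $u'$, and consider two fast times that are both within $d$-distance $p^{-1/4}$ of it. They are either at most $2p^{-1/4}/m_0\kappa$ apart or more than $h_\kappa$ apart. Such times therefore have total measure $O_\kappa(p^{-1/4})$. At all other fast times, $|Q(u,u')|^{p/2}\le e^{-\sqrt p/4}$.

Hence pairs containing a fast time contribute $o(1)$ to (S7). The remaining pairs give

$$\omega(t)\lesssim o(1)+\int_0^t(\omega+\kappa)\,du .$$

By Gronwall's inequality, $\limsup_p\omega(t_*)\lesssim\kappa$, and $\kappa$ is arbitrary. So $x\to x^0$ and $E_B$ converges, while $E_p\to0$ by (S6).

**The endpoint.** Suppose now that $s(t)\to1$ as $t\to\tau$. The argument above applies on $[0,\tau']$ for every $\tau'<\tau$. By (S3), $\epsilon+\lambda\|\pi\|^2/2$ is nonincreasing once $s>0$, and $|\epsilon|\le f[1]\tau$. Thus $\|\dot x\|^2\le\lambda\|\pi\|^2$ is bounded near $\tau$, uniformly in $p$, and $x\to x^0$ on all of $[0,\tau]$. By (S6), $|E_p(\tau)|\le\tau-\tau'+o(1)$. Letting $\tau'\to\tau$ completes the proof. ∎

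## S3. Descent along the ramp

Here we prove Theorem 2, with $\delta<1$. Use the potential clock, with $t=0$ at the start of the ramp, and set

$$b=1+t,\qquad\theta=\gamma\ln b\in[0,S],\qquad y=\frac{\pi}{\sqrt p\,b},\qquad\Lambda(\theta)=\int_0^\theta\|y\|^2.$$

Thus $T=e^{S/\gamma}-1$. We choose $S=S(\delta)$ below. In this section $o(1)$ means small as $\gamma\to0$ at fixed $S$. It is uniform in $p$ in case (i), and taken after $p\to\infty$ in case (ii).

**The earlier history.** In case (ii), monotonicity holds once $\gamma/p$ is below the last value of $\lambda$ in the given schedule. Section S2 shows that $\pi(0)$ is bounded and $E_B(0)\to-\epsilon_B$. By (S6), times before the ramp contribute $O(p^{-1/2})$ to $E_p$ at any later time.

On the ramp, at fixed $\gamma$, the bound $d|q|^{p-1}=O(p^{-1/2})$ gives $\|F^\perp\|=O(\sqrt p)$. Hence $\|\pi\|=O(\sqrt p)$ and $\|x(t)-x(0)\|=O(p^{-1/2})$. So $E_B$ changes by $o(1)$, and only $E_p$ remains to be bounded.

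**Energy balance.** In both cases, $\partial_\theta x=y/\sqrt p$ and $\dot\pi=\sqrt p\,(y+\gamma\partial_\theta y)$. Equation (S3) gives $\partial_\theta E=\|y\|^2+\frac\gamma2\partial_\theta\|y\|^2$, and therefore

$$E_p=\Lambda+\tfrac\gamma2\|y\|^2+o(1).\tag{S8}$$

It suffices to prove $\Lambda(S)\ge A_p-\delta$, and then to replace $\delta$ by $\delta/2$. Suppose instead that $\Lambda(S)<A_p-\delta<\sqrt2$. Since $z=\gamma\|y\|^2+\sum_kkE_k$, we then have $z/p=\Lambda+o(1)$ in $L^1[0,S]$.

**The response.** Put $r(\theta,\theta')=p\,b(\theta')R/\gamma$. Equation (3) becomes

$$\gamma\partial_\theta^2r+\partial_\theta r=-\frac zp\,r+\int_{\theta'}^\theta h(\theta,u)\,r(\theta,u)\,r(u,\theta')\,du,\qquad h=\frac{\operatorname{Im}f'[Q]}{2p^2\operatorname{Im}Q},\tag{S9}$$

with $r=0$ and $\gamma\partial_\theta r=1$ at equal times. Here $h$ is a polynomial in $Q$ and $\bar Q$, with $|h|\le1$.

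Integrate (S9) using its free Green function $1-e^{-(\theta-\theta')/\gamma}$, which lies in $[0,1]$. Let $\varrho(u)$ be the maximum of $|r|$ over lags up to $u$. Gronwall's inequality gives $\varrho(u)\le K(1+\int_0^u\varrho*\varrho)$, with $K=K(S)$. Hence

$$\varrho(u)\le K\sum_n\mathrm{Cat}_n\frac{(Ku)^{2n}}{(2n)!}\le Ke^{2Ku},$$

where $\mathrm{Cat}_n$ are the Catalan numbers.

Thus $r$ is bounded uniformly in $\gamma$, and $p|\operatorname{Im}Q|\le\gamma|r|/2=o(1)$. It follows that $h=h_0C^{p-2}+o(1)$, with $h_0=A_p^2/4$. Gronwall's inequality applied to the integrated equation now gives $r=\bar r-e^{-(\theta-\theta')/\gamma}+o(1)$, where

$$\partial_\theta\bar r=-\Lambda\bar r+h_0\int_{\theta'}^\theta C(\theta,u)^{p-2}\,\bar r(\theta,u)\,\bar r(u,\theta')\,du,\qquad\bar r(\theta',\theta')=1.\tag{S10}$$

The energy formula likewise becomes

$$E_p(\theta)=\frac12\int_0^\theta C(\theta,u)^{p-1}\,\bar r(\theta,u)\,du+o(1).\tag{S11}$$

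**Positivity.** By Cauchy–Schwarz,

$$p\,[1-C(\theta,\theta')]\le\tfrac12(\theta-\theta')\,[\Lambda(\theta)-\Lambda(\theta')].\tag{S12}$$

So $C\ge0$ on the ramp if $p\ge S$. This leaves finitely many $p$, all in case (i).

For these, $\chi$ solves the same linear equation as $r(\cdot,0)$, with $\chi(0)=1$ and $\partial_\theta\chi(0)=i/2p$. Hence $\chi=\bar r(\cdot,0)+o(1)$, and (S4) gives

$$C(\theta,\theta')=\bar r(\theta,0)\bar r(\theta',0)+\frac1{2p}\iint\bar r(\theta,u)\,\bar r(\theta',u')\,C(u,u')^{p-1}\,du\,du'+o(1).$$

Up to the first zero of $C$, (S10) gives $\bar r\ge e^{-\sqrt2S}$, and so $C\ge e^{-2\sqrt2S}-o(1)>0$. There is therefore no first zero. In all cases, $C\ge0$ and $\bar r\ge0$.

**The contradiction.** Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, and set $c_\delta=\mathrm{sc}([2-\delta/2,2])$. Put $L=6/c_\delta$, and let $S\ge9L^2/\delta$ be a multiple of $2L$.

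On some interval of length $2L$, the function $\Lambda$ increases by at most $3L/S$. By (S12), $C^{p-1}\ge1-\delta/3$ there. On this interval, $\bar r$ is at least the solution of (S10) with $\Lambda$ replaced by $A_p-\delta$ and $h_0C^{p-2}$ replaced by $h_1=h_0(1-\delta/3)$.

That solution is explicit (cf. Ref. [18]). At lag $u$ it equals

$$e^{-(A_p-\delta)u}\int e^{u\sqrt{h_1}\,\xi}\,\mathrm{sc}(d\xi)\ \ge\ c_\delta,$$

where the inequality uses $2\sqrt{h_1}\ge A_p-\delta/2$ and $h_1\le1$.

By (S11), $E_p\ge c_\delta L/3+o(1)=2+o(1)$ throughout the second half of the interval. By (S8), its mean there is at most $\sqrt2+o(1)$. This is a contradiction once $\gamma$ is small in terms of $\delta$. ∎

## S4. Arrest of simulated annealing

Here we prove Theorem 3. We use the real space $\mathcal H$ and the potential clock, in which $\lambda$ is nonincreasing and integrable. This clock only shortens the duration, which we still call $\tau$. An initial period with $s=0$ has no effect on the later equations.

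Define $\mathcal E(y)=\langle y,\eta(y)\rangle$. The next lemma is a version, in this space, of the known algorithmic bound [4,5].

**Lemma 2.** *For every mixture and every unit vector $y$, $\mathcal E(y)\le A(f)$.*

*Proof.* Let $P_n$ project on trees of depth at most $n$. Put $q_n=\|P_ny\|^2$, $q_{-1}=0$, and $\varphi=\sqrt{f''/2}$. Then $P_0\eta=0$ and $\|P_{n+1}\eta(y)\|^2=f'[q_n]/2$. Cauchy–Schwarz at each depth gives

$$\mathcal E(y)\le\sum_{n\ge0}\Big[(q_{n+1}-q_n)\int_{q_{n-1}}^{q_n}\varphi^2\Big]^{1/2}\le\sum_{n\ge0}\Big[\int_{q_n}^{q_{n+1}}\varphi\int_{q_{n-1}}^{q_n}\varphi\Big]^{1/2}\le\int_0^1\varphi .$$

The middle step uses that $\varphi$ is nondecreasing. ∎

**Vector form.** Let $W(t)=\sqrt{2\lambda}\,\mathbf 1_{[0,t]}\in\mathcal H_0$. Put $C=\langle x,x\rangle$ and $z=\lambda+\sum_kkE_k$. Solve the response equation together with

$$dx=\Big(-zx+\eta(x)+\int_0^t\Sigma(t,u)x(u)\,du\Big)dt+dW,\qquad x(0)=e_0.$$

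Then $x(t)=R(t,0)e_0+\int_0^tR(t,u)\,[\eta(x(u))\,du+dW(u)]$. By (S1), $E_k=\mathcal E_k(x)$ and $\eta_k+\int\Sigma_kx=\nabla\mathcal E_k(x)$. Therefore

$$dx=(\nabla\mathcal E(x)-zx)\,dt+dW,\qquad z=\lambda+\langle x,\nabla\mathcal E(x)\rangle.\tag{S13}$$

Since $x(t)$ is orthogonal to the later increments of $W$, we get $\|x\|=1$, and $(C,R)$ solves Eq. (3). The solution is global by the Catalan bound on $R$ used in Sec. S3. Also,

$$C(t,t')=R(t,0)R(t',0)+\frac12\iint R(t,u)R(t',u')f'[C(u,u')]\,du\,du'+2\int\lambda R(t,u)R(t',u)\,du.\tag{S14}$$

The first-zero argument of Sec. S3 shows that $C,R\ge0$. Lemma 2 gives $0\le E_p\le\sqrt2$.

The first part of the next lemma adapts the fluctuation–dissipation bound of Cugliandolo, Dean, and Kurchan [19].

**Lemma 3.** *There is a function $\Gamma\ge0$ with $\int_0^\tau\Gamma^2\le A(f)$ such that, for $t'<t$,*

$$1-C(t,t')\le\int_{t'}^t\lambda(u)R(t,u)\,du+\int_{t'}^t\Gamma(u)\sqrt{2-2C(t,u)}\,du.\tag{S15}$$

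*There is also $c'=c'(f_B)>0$ such that, if $\lambda\ge1/10$ on $(0,t)$, then $E_B(t)\le\min\{A(f_B)-c',\,10f[1]\}$.*

*Proof.* We realize (S13) as a limit of finite-$N$ diffusions and then use their entropy. Let $J^{(k)}$ be tensors with independent standard Gaussian entries, and set

$$\mathcal E_N(X)=\sum_k\sqrt{a_k/2N}\,\langle J^{(k)},X^{\otimes k}\rangle.$$

Let $X(t)$ be the diffusion on the unit sphere with generator $\nabla\mathcal E_N\cdot\nabla+(\lambda/N)\Delta$, started uniformly and driven by a Brownian motion $B$.

*The limit.* We use Gaussian conditioning [20]. Label each tree vertex that has $k-1$ children by a slot $i\le k$. This gives isometries $U_{k,i}$ with orthogonal ranges, and $U_k=k^{-1/2}\sum_iU_{k,i}$ generates a copy of $\mathcal H$.

Fix finitely many leaves, and represent them by $X(0)$ and by Wiener integrals $N^{-1/2}\int\phi\,dB$. Suppose that the trees of depth at most $n$ are represented by an orthonormal basis of $V_n\subset\mathbb R^N$. To represent a tree $U_{k,i}(T_1\otimes\dots\otimes T_{k-1})$ of depth $n+1$, contract $N^{-1/2}J^{(k)}$ with the $T_j$ in all slots except $i$, and project orthogonally to $V_n$.

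The entries of $J^{(k)}$ revealed earlier have at least $k-1$ indices in $V_{n-1}$. The entries used now do not, so they are conditionally independent standard Gaussians. The new vectors are thus asymptotically orthonormal, and orthonormalizing them changes them by $o(1)$. By induction,

$$N^{-1/2}J^{(k)}(T_1,\dots,T_k)\to\sum_i\Big\langle T_i,\ U_{k,i}\bigotimes_{j\ne i}T_j\Big\rangle\quad\text{in probability}.$$

Indeed, if the greatest depth occurs once, this follows from the construction. If it occurs more than once, the entry is an unrevealed Gaussian and both sides vanish in the limit.

Gradients at points of $V_n$ lie in $V_{n+1}$, so each $\nabla\mathcal E_{N,k}$ converges to $\nabla\mathcal E_k$ on finite combinations of trees. Hence the Euler scheme for $X$ converges to the Euler scheme for (S13); the radial part of the noise is $O(N^{-1/2})$. By the standard $O(\sqrt N)$ bound on Gaussian tensor norms, both drifts have Lipschitz constant $O(1+\lambda)$ on bounded sets, uniformly in $N$ and with high probability. So the time step can be sent to zero.

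All inner products among positions, gradients, and Wiener integrals therefore converge in probability. Gaussian tails give convergence in mean.

*Dissipation.* From now on gradients are tangential. Let $\rho_t$ be the density of $X(t)$ given $J$, relative to the uniform measure. Define

$$j=\nabla\mathcal E_N-\frac\lambda N\nabla\ln\rho,\qquad I=\frac1N\mathbb E\ln\rho_t(X(t))\ge0,\qquad E_N=\mathbb E\,\mathcal E_N(X(t)).$$

From $\partial_t\rho=-\operatorname{div}(\rho j)$ we get $\dot E_N-\lambda\dot I=\mathbb E|j|^2$. Since $\lambda$ is nonincreasing and $I\ge I(0)=0$,

$$\lambda(t)I(t)+\int_0^t\mathbb E|j|^2\le E_N(t).\tag{S16}$$

Let $\psi_u(X)=\mathbb E[X(t)\mid X(u)=X,J]$. Itô's formula and integration by parts on the sphere give

$$\partial_u\mathbb E[X(t)\cdot X(u)]=\mathbb E[X(t)\cdot j_u]+\frac\lambda N\mathbb E\operatorname{Tr}\nabla\psi_u .$$

Integrate over $u\in[t',t]$. By the Itô isometry, the last term gives $\frac12\mathbb E[X(t)\cdot\int_{t'}^t\sqrt{2\lambda/N}\,dB]$, which tends to $\int\lambda R$. In the other term, $j_u\perp X(u)$, so we may replace $X(t)$ by $X(t)-X(u)$. Cauchy–Schwarz now gives (S15), with $\Gamma$ a weak $L^2$ subsequential limit of $(\mathbb E|j|^2)^{1/2}$. Equation (S16) and Lemma 2 bound $\int\Gamma^2$.

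*Entropy.* The quantity $NI$ is the relative entropy of $(J,X(t))$ with respect to the law $\mathbb P_0$ under which $X$ is uniform and independent of $J$. Thus $\mathbb E\Phi\le NI+\ln\mathbb E_0e^\Phi$ for any function $\Phi$.

Under $\mathbb P_0$, $\mathcal E_N(X)$ is Gaussian with variance $f[1]/2N$. Taking $\Phi$ proportional to it gives $E_N\le\sqrt{f[1]I}$. The same bound holds for the broad part. If $\lambda\ge1/10$, (S16) then gives $I\le100f[1]$, and so $E_B\le10f[1]$.

Under $\mathbb P_0$, the variable $\Xi=2N|\nabla\mathcal E_{N,B}|^2/f_B'[1]$ is $\chi^2_{N-1}$. Take $\Phi=-\alpha\Xi$, with $\ln(1+2\alpha)=200f[1]+2$. In the limit we obtain $\|\nabla\mathcal E_B(x(t))\|^2\ge f_B'[1]/2\alpha$.

Let $K_B$ bound the second derivative of $\mathcal E_B$ along great circles. A step along the gradient raises $\mathcal E_B$ by at least $c'=f_B'[1]/4\alpha K_B$. Lemma 2 applies at the new point, so $E_B(t)\le A(f_B)-c'$. ∎

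Let $t_0=\sup\{t:\lambda(t)\ge1/10\}$, with $t_0=0$ if the set is empty. We will show that, uniformly over the allowed schedules,

$$\max_{u\le t_0}C(\tau,u)\to1.\tag{S17}$$

This suffices. The function $\mathcal E_B$ is Lipschitz on the sphere, so $E_B(\tau)\le\max_{u\le t_0}E_B(u)+o(1)$. Lemma 3 and $E_p\le\sqrt2$ then give Eq. (7), with $c=c'/2$.

**Cages.** Cut $[t_0,\tau]$ into $n\le1+7\sqrt{p\tau A(f)}$ intervals, each with $\int\Gamma\le1/(7\sqrt p)$. We claim that $C>1-1/p$ for any two times in the same interval.

If not, there are $t'<t$ in one interval with $C(t,t')=1-1/p$ and $C(t,u)\ge1-1/p$ for $u\in[t',t]$. Then $C(t,u)^{p-1}\ge1/e$, so $\sqrt2\ge E_p(t)\ge\frac p{2e}\int_{t'}^tR$. Equation (S15) gives the contradiction

$$\frac1p\le\Big(\frac{2\sqrt2\,e}{10}+\frac{\sqrt2}7\Big)\frac1p<\frac{0.98}p.$$

In (S14) with $t'=t$, keep only the $p$-spin term and the pairs of times lying in a common interval. Cauchy–Schwarz over the intervals gives, for every $t\ge t_0$,

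$$\int_{t_0}^tR(t,u)\,du\le\nu:=\sqrt{2en/p}=O(\ln^{-5/4}p).\tag{S18}$$

**Bounded amplification.** The last term of (S14) gives $\int_0^{t_0}R(t,u)\,du\le\sqrt{5\tau}$. Hence $\int_0^tR\le p$ for large $p$. Also, $z\ge pE_p\ge\int C\Sigma_p$.

Where $1-C\le4\ln p/p$, we have $(1-C)\Sigma_p\le8\ln p\cdot\frac p2C^{p-1}R$, which integrates to at most $8\sqrt2\ln p$. Elsewhere, $\Sigma_p\le R/p$. Therefore, for $t\ge t_0$,

$$\int_0^t\Sigma_p(t,u)\,du-z(t)\le M:=12\ln p+1.\tag{S19}$$

**No net motion.** Let $G$ be the Green function of $\partial_t+z-\int\Sigma_p$. Since $0\le\Sigma_p\le\Sigma$, we have $0\le G\le R$. Variation of constants from $t_0$ gives

$$x(\tau)=\int_{[0,t_0]}x(u)\,\mu(du)+\zeta(\tau)+\int_{t_0}^\tau G(\tau,u)\nabla\mathcal E_B(x(u))\,du,\tag{S20}$$

where $\nabla$ is again the full gradient and

$$\mu(du)=G(\tau,t_0)\,\delta_{t_0}(du)+\Big(\int_{t_0}^\tau G(\tau,t)\Sigma_p(t,u)\,dt\Big)du,\qquad\zeta(t)=\int_{t_0}^tG(t,u)\,[\eta_p\,du+dW].$$

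The last term of (S20) is $O(\nu)$. The measure $\mu$ is positive. Applying the same formula to the constant function $1$, and using (S19), shows that its mass is at most $1+M\nu$.

Put $Y=\|\zeta\|^2$. Positivity and (S14) give $Y\le1$ and $\langle\zeta,\eta_p\rangle\le E_p$. Using $2\langle\zeta(t),\zeta(u)\rangle\le Y(t)+Y(u)$ and (S19),

$$\begin{aligned}\dot Y&=-2zY+2\int_{t_0}^t\Sigma_p\langle\zeta(t),\zeta(u)\rangle\,du+2\langle\zeta,\eta_p\rangle+2\lambda\\&\le-zY+\int_{t_0}^t\Sigma_p(t,u)Y(u)\,du+M+4 .\end{aligned}$$

Since $G\ge0$ and $Y(t_0)=0$, this yields $Y(\tau)\le(M+4)\nu$. The inner product of (S20) with $x(\tau)$ now gives

$$1\le(1+M\nu)\max_{u\le t_0}C(\tau,u)+\sqrt{(M+4)\nu}+O(\nu).$$

By (S18), $M\nu\to0$. This proves (S17), and with it Theorem 3. ∎
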